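# A Short Proof of the Capacity Theorem for Network Coding with Myopic Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit reliable communication over an acyclic network of unknown topology, with unit-capacity links and min-cut $C$. A hidden adversary reads $z_{ro}$ links, overwrites $z_{wo}$ links, and does both on $z_{rw}$ links. Put $z_w=z_{wo}+z_{rw}$. Li, Bitar, Jaggi and Zhang showed that the capacity under vanishing average error is $C-z_w$ if $C>z_{ro}+2z_w$, and $(C-2z_w)^+$ otherwise. We give a short, self-contained proof that keeps the encoder deterministic. The codebook is a random subset of a Gabidulin code, and one union bound shows that it works in both regimes. We also show by example that the second formula can fail when the topology is known.

## I. Introduction

Network coding lets relays mix the packets they receive [1], and random linear mixing attains the min-cut $C$ without knowledge of the topology [2]. Mixing also spreads errors. If a jammer sees every packet and corrupts $z_w$ links, the best rate drops to $(C-2z_w)^+$ [3]–[6].

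A *myopic* jammer sees only part of the traffic. Following [7], [8], we give him three kinds of links:

- **Read-only links:** $z_{ro}$ links whose packets he sees and leaves intact.
- **Write-only links:** $z_{wo}$ links whose packets he replaces unseen.
- **Read-write links:** $z_{rw}$ links whose packets he sees and replaces.

He thus writes on $z_w=z_{wo}+z_{rw}$ links and touches $z=z_{ro}+z_w$ links in all. He is called *weak* if $C>z_{ro}+2z_w$, and *strong* otherwise.

Zhang et al. [7] found the capacity of a network of parallel links: it is $C-z_w$ against a weak adversary and $(C-2z_w)^+$ against a strong one. Li, Bitar, Jaggi and Zhang [8] extended this to acyclic networks of unknown topology. The difficult part is to achieve $C-z_w$. Their proof adapts the method of [9] to random subspace codes. An oracle gives the jammer a set of candidate codewords. Confusions with codewords outside that set are bounded by a list-decoding argument and a reverse list-decoding argument. Both arguments are then repeated inside the set, after it has been arranged in a grid.

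The other close result is due to Yao, Silva, Jaggi and Langberg [10]; see also [11]. They achieve $C-z_w$ against an *additive* jammer whenever the numbers of read and jammed links sum to less than $C$. Overwriting a link that one can read amounts to adding an error (see, e.g., [14]). For fixed sets of links, letting the jammer read his write-only links therefore gives a second route to the weak-adversary rate. That route is computationally efficient, but it needs a stochastic encoder and several layers of coding.

| Work | Jamming | Network | Encoder | Ingredients |
|---|---|---|---|---|
| Zhang et al. [7] | overwrite | parallel links | stochastic | erasure code, random keys, pairwise hashes |
| Yao et al. [10] | additive | general | stochastic | rank-metric secrecy code, secret bits sent by a rank test, shared-secret hash |
| Li et al. [8] | overwrite | general | deterministic | random subspaces, oracle set, grid, four list-size bounds |
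| **This work** | overwrite | general | deterministic | random subset of a Gabidulin code, one union bound |

*Table I: Proofs that rate $C-z_w$ is achievable.*

Our proof starts from a Gabidulin code [12] whose rate is already $C-z_w$. Within this code, every word that could be confused with the transmitted one is its image under one of a bounded number of permutations. These permutations stay fixed on large sets of inputs that the jammer cannot tell apart. A random subset of density $p$ contains a given word with probability $p$, but contains both it and a different given word with probability at most $p^2$. Passing to such a subset therefore makes the error probability $O(p)$. No oracle, subspace counting, key or hash is needed. As in [8], we make no claim of computational efficiency.

The ingredients have precedents. Gabidulin codes are standard in network error correction [5], [6]. Pruning a decoder's list by an integrity check appears, for example, in [13], [14]. Lemma 3 below is a simple instance of the principle that a sparse random code detects a small family of tampering functions, as in Jafargholi and Wichs [15]. The converse is the symmetrization attack of [7]. Our contribution is the reduction to permutations, which lets a single counting lemma prove all of achievability.

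## II. Preliminaries

### A. Channel Model

We use the model of [8, Sec. II-A]. All matrices are over $\mathbb F_q$, and $(x)^+=\max\{x,0\}$.

**Network model.** The network is a directed acyclic graph with link set $\mathcal E$ and source-to-sink min-cut $C$. Each link carries one packet in $\mathbb F_q^n$. The parameters $q$ and $n$ are chosen by the designer.

**Encoder and decoder model.** Alice has a message $m$, uniform over $q^{nR}$ values, and maps it deterministically to a $C\times n$ matrix $X$. The rows of $X$ are the input packets of the source. Each node outputs linear combinations of its input packets. The sink outputs $C$ packets, which form the matrix $Y$ from which Bob estimates $m$. Without jamming, $Y=TX$ for a $C\times C$ *transfer matrix* $T$.

**Adversarial model.** The jammer, James, is computationally unbounded. He knows the topology, the encoder, the decoder and all coding coefficients. He selects disjoint sets of at most $z_{ro}$, $z_{wo}$ and $z_{rw}$ links of the three kinds. His choice of links and the packets he writes may both depend on what he has read so far. The proofs apply whether he reads the packets actually on his links or, as in [8], those the links would carry without jamming.

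**Code properties.** The error probability is averaged over the message and any random coding coefficients, and maximized over James's strategies.

As in [8], the honest parties know $C$ and $(z_{ro},z_{wo},z_{rw})$ but not the topology. Formally, a rate $R$ is *achievable* if for every $\delta>0$ a single scheme of rate $R$ has error probability at most $\delta$ on all networks with min-cut $C$ and at most $|\mathcal E|$ links. Our scheme uses this size bound only to choose $q$. The *capacity* $R^*$ is the supremum of the achievable rates. Remarks 1 and 2 discuss a single fixed network.

### B. Gabidulin Codes

We need one standard property of these codes, and include its proof.

**Lemma 1** ([12]). *Let $1\le k\le C\le n$. There is a subspace $\mathcal G\subseteq\mathbb F_q^{C\times n}$ such that, for every $k\times C$ matrix $L$ of rank $k$, the map $X\mapsto LX$ is a bijection from $\mathcal G$ to $\mathbb F_q^{k\times n}$. In particular, $|\mathcal G|=q^{nk}$.*

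*Proof.* Identify $\mathbb F_q^n$ with $\mathbb F_{q^n}$, and choose $\alpha_1,\dots,\alpha_C$ linearly independent over $\mathbb F_q$. For each polynomial $f(x)=\sum_{i=0}^{k-1}f_ix^{q^i}$ over $\mathbb F_{q^n}$, let $X_f$ have rows $f(\alpha_1),\dots,f(\alpha_C)$. Let $\mathcal G$ be the set of all $X_f$.

Since $f$ is $\mathbb F_q$-linear, the rows of $LX_f$ are its values at the $k$ independent points $\sum_jL_{ij}\alpha_j$. If these values vanish, then $f$ has at least $q^k$ roots, so $f=0$. The linear map $f\mapsto LX_f$ is therefore an injection between two sets of size $q^{nk}$. ∎

### C. Communication Scheme

Set

$$
k=\begin{cases}C-z_w&\text{if James is weak,}\\ C-2z_w&\text{if James is strong.}\end{cases}
$$

Assume $k\ge1$, since otherwise there is nothing to achieve. If James is weak, then

$$
z\le k-1. \tag{1}
$$

*1) Encoder.* Alice maps her messages bijectively onto a codebook $\mathcal C\subseteq\mathcal G$, chosen once and for all in Lemma 3.

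*2) Decoder.* A codeword $X'\in\mathcal C$ *explains* $Y$ if $Y=T'(X'+E')$ for some invertible $T'$ and some $E'$ of rank at most $z_w$ (cf. [16]). If exactly one codeword explains $Y$, Bob outputs its message. Otherwise he declares an error.

*3) Adversarial action.* When $T$ is invertible, define $E$ by

$$
Y=T(X+E).
$$

Overwriting a link adds to it the difference between the new packet and the old one. By linearity, each row of $Y-TX$ is a combination of these at most $z_w$ differences. Hence $\operatorname{rank}E\le z_w$.

### D. Error Event

For invertible $T$, the transmitted codeword $X$ always explains $Y$. Bob therefore errs only if $T'(X'+E')=T(X+E)$ for another codeword $X'$. With $A=(T')^{-1}T$, this reads

$$
X'=AX+AE-E',\qquad X'\in\mathcal C\setminus\{X\}, \tag{2}
$$

where $A$ is invertible and $\operatorname{rank}E'\le z_w$.

### E. Main Results

**Theorem 1** ([8, Theorem 1]). *In the model of Section II-A,*

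$$
R^*=\begin{cases}C-z_w&\text{if } C>z_{ro}+2z_w,\\ (C-2z_w)^+&\text{otherwise.}\end{cases}
$$

Achievability follows from a finite-length bound.

**Theorem 2.** *Fix $q$, $C$ and $(z_{ro},z_{wo},z_{rw})$ with $k\ge1$. For all sufficiently large $n$ and every integer $0\le r\le n/3$, there is a codebook of size $q^{nk-r}$ with the following property. For every network, every linear network code with invertible $T$, and every strategy of James, the error probability averaged over messages is at most $18\,q^{2C^2-r}$.*

## III. Analysis

### A. Sketch of the achievability proof

Multiplying (2) by a matrix that annihilates $E'$ gives an equation $LX'=MX+D$, with $L$ and $M$ of rank $k$. By Lemma 1, such an equation defines a permutation $X\mapsto X'$ of $\mathcal G$. The number of choices of $(L,M)$ does not grow with $n$. Lemma 2 shows that a weak James must use the same $E$ throughout a large set of inputs, so on that set $(L,M)$ determines $D$. Lemma 3 gives a codebook in which each such permutation moves few codewords of the set onto other codewords.

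### B. Detailed proof of the achievability

**Lemma 2.** *Fix a linear network code with invertible $T$ and a deterministic strategy of James. Then $\mathcal G$ can be partitioned into sets of the form $\{X\in\mathcal G:PX=Z\}$, where $P$ has at most $z$ rows, such that $E$ is constant on each set.*

Here the strategy is extended arbitrarily to observations that no codeword produces.

*Proof.* Fix an input $X$, and let $\mathcal J$ be the set of at most $z$ links that James touches on this input. Let $P$ be the matrix that maps any input to the packets on $\mathcal J$ in the unjammed network. Take $\Delta\in\mathcal G$ with $P\Delta=0$, and run the jammed network on $X$ and on $X+\Delta$ side by side.

We claim that James acts identically in both runs, and that on each link the two packets differ by the packet that $\Delta$ would put there without jamming. That packet is zero on $\mathcal J$. The claim follows by induction over the steps of the run. A node preserves it by linearity. When James reads a link of $\mathcal J$, he sees the same packet in both runs, so his next decision is the same. When he overwrites a link of $\mathcal J$, he writes the same packet in both runs, so the difference there stays zero.

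The two outputs therefore differ by $T\Delta$. Thus all members of the coset $\{X+\Delta:\Delta\in\mathcal G,\ P\Delta=0\}$ give the same $E$. They also give the same $\mathcal J$, and hence the same coset, so these cosets partition $\mathcal G$. ∎

A *cell* is a nonempty set $\{X\in\mathcal G:PX=Z\}$ in which $P$ has $k-1$ rows. Zero rows are allowed, so $\mathcal G$ itself is a cell. Each cell is a coset of a subspace of codimension at most $n(k-1)$ in $\mathcal G$. Its size is therefore a power of $q$ and is at least $q^n$.

**Lemma 3.** *Let $n$ be sufficiently large in terms of $q$ and $C$, and let $p=q^{-r}$ for an integer $0\le r\le n/3$. There is a set $\mathcal C\subseteq\mathcal G$ of size $p|\mathcal G|$ with the following property. For every cell $\mathcal B$, all $k\times C$ matrices $L,M$ of rank $k$, and every $k\times n$ matrix $D$, fewer than $18p^2|\mathcal B|$ pairs $(X,X')\in\mathcal C^2$ satisfy*

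$$
X\in\mathcal B,\qquad X'\ne X,\qquad LX'=MX+D. \tag{3}
$$

*Proof.* Choose $\mathcal C$ uniformly among the subsets of size $p|\mathcal G|$. Fix $\mathcal B,L,M,D$, and put $t=6p^2|\mathcal B|$. This is an integer, and $t\ge q^{n/3}$.

By Lemma 1, the equation $LX'=MX+D$ defines a permutation $X\mapsto X'$ of $\mathcal G$. Hence at most $|\mathcal B|$ pairs in $\mathcal G^2$ satisfy (3), and each shares an element with at most two others. If $3t$ of these pairs lie in $\mathcal C^2$, we can greedily pick $t$ disjoint ones among them. Any $2t$ given distinct elements all lie in $\mathcal C$ with probability at most $p^{2t}$. So the probability that $\mathcal C^2$ contains $3t$ of the pairs is at most

$$
\binom{|\mathcal B|}{t}p^{2t}\le\left(\frac{e\,p^2|\mathcal B|}{t}\right)^t=\left(\frac e6\right)^t\le2^{-q^{n/3}}.
$$

Each of the five matrices $P,Z,L,M,D$ has at most $Cn$ entries. The total failure probability is therefore at most $q^{5Cn}\,2^{-q^{n/3}}$, which is less than $1$ for large $n$. ∎

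*Proof of Theorem 2.* Take $\mathcal C$ from Lemma 3. By averaging over James's random choices, we may assume that he is deterministic. We count the codewords $X$ for which (2) holds.

*Weak adversary.* By (1), Lemma 2 partitions $\mathcal G$ into cells $\mathcal B$, on each of which $E$ has a constant value $E_{\mathcal B}$. Suppose that (2) holds for $X\in\mathcal B$. Since $\operatorname{rank}E'\le z_w=C-k$, there is a $k\times C$ matrix $L$ of rank $k$ with $LE'=0$. Then $M=LA$ also has rank $k$, and multiplying (2) by $L$ gives (3) with $D=ME_{\mathcal B}$.

*Strong adversary.* Use the single cell $\mathcal B=\mathcal G$. Since $\operatorname{rank}(AE-E')\le2z_w=C-k$, there is a $k\times C$ matrix $L$ of rank $k$ with $L(AE-E')=0$. Multiplying (2) by $L$ gives (3) with $M=LA$ and $D=0$.

In both cases $D$ is determined by $\mathcal B$ and $M$, and there are at most $q^{2C^2}$ choices of $(L,M)$. By Lemma 3, the number of wrongly decoded codewords is at most

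$$
\sum_{\mathcal B}q^{2C^2}\cdot18p^2|\mathcal B|=18\,q^{2C^2}p^2|\mathcal G|=18\,q^{2C^2-r}\,|\mathcal C|. \qquad ∎
$$

*Proof of achievability in Theorem 1.* Let all nodes, including the source and the sink, use independent uniform coefficients, as in [2]. Then $\det T$ is a polynomial of degree at most $C(|\mathcal E|+1)$ in these coefficients. It is nonzero, because routing along $C$ link-disjoint paths gives $T=I$. By the Schwartz–Zippel bound, $T$ is singular with probability at most $C(|\mathcal E|+1)/q$.

Fix a rational $\epsilon\in(0,1/3]$, and apply Theorem 2 with $r=\epsilon n$ an integer. The rate is $k-\epsilon$, and the error probability is at most

$$
\frac{C(|\mathcal E|+1)}{q}+18\,q^{2C^2-\epsilon n}.
$$

Choosing first $q$ and then $n$ large makes this arbitrarily small. ∎

### C. Converse

Suppose that a guess of $m$ is computed from $a$ packets and from randomness independent of $m$. For each value of the randomness, the guess takes at most $q^{na}$ values. Hence

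$$
\Pr[\text{the guess equals }m]\le q^{n(a-R)}. \tag{4}
$$

If $R>a$, this is at most $2^{a-R}<1$ for all $q$ and $n$.

*Weak adversary.* James writes zero on $z_w$ links of a minimum cut. Bob's estimate is then determined by the other $C-z_w$ packets on the cut and the coding coefficients. By (4), $R^*\le C-z_w$.

*Strong adversary.* We use the attack of [7]. Put $a=(C-2z_w)^+$, so that $a\le z_{ro}$. The scheme must work on the network of $C$ parallel links. Split these links into three groups, of sizes $a$, $\lfloor(C-a)/2\rfloor$ and $\lceil(C-a)/2\rceil$. The last two sizes are at most $z_w$.

Condition on the coding coefficients, and let $(W_0,W_1,W_2)$ be the packets that $m$ puts on the three groups. James reads $W_0$ and draws $m'$ uniformly from the messages that give the same $W_0$. Write $(W_0,W_1',W_2')$ for the packets of $m'$. The pair $(m,m')$ has the same law as $(m',m)$.

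James then writes either $W_2'$ on the third group or $W_1'$ on the second. The sink receives $(W_0,W_1,W_2')$ or $(W_0,W_1',W_2)$, respectively. Swapping $m$ and $m'$ exchanges these two triples. Let $\hat m$ be Bob's estimate when the sink receives the first. The error probabilities of the two attacks sum to

$$
\Pr[\hat m\ne m]+\Pr[\hat m\ne m']\ \ge\ \Pr[m\ne m']\ \ge\ 1-q^{n(a-R)},
$$

where the last step applies (4) to the guess $m'$. If $R>a$, one of the attacks causes error probability at least $(1-2^{a-R})/2$. Thus $R^*\le a$, which completes the proof of Theorem 1. ∎

The following remarks are not needed for Theorem 1. They explain the role of the topology in the strong regime.

**Remark 1 (a fixed network with random coding).** The same bound holds on each individual network if all nodes, including the sink, use uniform coefficients and the decoder sees only $Y$. Condition on $T$ being invertible, and form the three groups from the links of a minimum cut in topological order. James draws $m'$ as before and writes $W_1'$ on the *third* group, padded with a zero packet if necessary. This leaves the earlier groups unchanged.

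Since $T$ factors through the cut, $Y$ is an invertible transform of the packets delivered on it. The row space of $Y$ is therefore spanned by $W_0,W_1,W_1'$, and is symmetric in $m$ and $m'$. Multiplying the sink's coefficient matrix by an independent uniform invertible matrix does not change its law, so $Y$ reveals nothing about $m$ beyond its row space. The conditional error probability is again at least $(1-q^{n(a-R)})/2$.

**Remark 2 (known topology).** Footnote 5 of [8] states that the converse remains valid when the honest parties know the topology and the coding operations. This is true for parallel links, but not for every network. A link that crosses the minimum cut backwards can supply feedback, which is known to help on parallel links [17].

Take two relays $u$ and $v$. There is one link from the source to $u$, one from $u$ to $v$, and one from $v$ to the sink. There are two links from the source to $v$, and two from $u$ to the sink. Then $C=2$. For $(z_{ro},z_{wo},z_{rw})=(0,1,0)$, the formula in Theorem 1 gives $0$.

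For $m\in\mathbb F_q^{n/2}$, Alice sends $(m,0)$ to $u$, and sends $(m,0)$ and $(0,m)$ to $v$. Node $u$ copies its input, and $v$ sums its three inputs. Bob examines all three incoming packets and subtracts each packet of $u$ from the packet of $v$. If one of the two differences has equal halves, he outputs that half. Otherwise he outputs the first half of a packet from $u$.

James writes a packet $s=(s_1,s_2)$ that is independent of $m$. There are three cases:

- If he jams the link into $u$, or no link, both differences are $(m,m)$.
- If he jams a link from $u$ to the sink, the differences are $(m,m)$ and $(2m,m)-s$.
- If he jams any other link, the sink's packets from $u$ are intact. The two differences then coincide and equal $s+(0,m)$, $s+(m,0)$ or $s-(m,0)$.

In every case Bob is correct unless $m=\pm(s_1-s_2)$. This scheme has rate $1/2$ and error probability at most $2q^{-n/2}$.
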